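# No Learning Rate Schedule Removes the Cost of Spatial Reward Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods learn slowly when few actions are rewarded. Vastola and Rajan (2026) quantified this in a model of target pursuit: an agent that starts at distance $r$ from its target needs time exponential in $r^2$. Their formula assumes infinitely many episodes, a constant learning rate, isotropy, and no state features. In their limit, a varying learning rate erases the slowdown. We remove all four assumptions. For small constant learning rates, we find the learning time of the anisotropic model with features, including its prefactor. We then show that stochastic REINFORCE is slow under *every* learning rate schedule, even one that knows the target. Without features, the best schedule needs about $e^{K}$ episodes to succeed with high probability, where $K\asymp r^2$ is an explicit Kullback–Leibler divergence. This remains true as the spatial dimension grows. With at least as many features as spatial dimensions, the optimal number of episodes is $\exp(\Theta(r^{2/3}))$. None of these quantities depends on the number of time steps.

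## 1 Introduction

An agent that rarely comes near a reward receives a weak learning signal. Vanishing policy gradients of this kind have been analyzed in tabular problems (Agarwal et al., 2021; Li et al., 2021) and in language model finetuning (Razin et al., 2024). Vastola and Rajan (2026), henceforth VR, introduced a pursuit model that separates *spatial* sparsity (the target is small) from *temporal* sparsity (reward follows a long sequence of actions). Their main result is an exact convergence time for the mean dynamics of REINFORCE (Williams, 1992), for isotropic noise and no features. It is exponential in the squared initial distance and independent of the number of time steps. They also argue, assuming an infinite separation of time scales, that state features make learning polynomial.

A small mean update can, however, be offset by a large learning rate. In VR's featureless mean dynamics, dividing the rate by the expected reward makes the convergence time logarithmic in the initial distance. Does spatial sparsity force REINFORCE to use many *episodes*? If so, how many?

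Earlier work suggests that sampling noise is decisive. Normalization accelerates softmax policy gradient with exact gradients, but can fail with sampled ones (Mei et al., 2021a,b). Han and Yang (2026) compute the noise-to-signal ratio of REINFORCE for Gaussian policies. Mousavi-Hosseini and Erdogdu (2026) study adaptive rates with outcome rewards and prove query lower bounds. No exponential query bound holds in the pursuit model: its rewards are noiseless, so a fixed target can be triangulated from $D+1$ episodes. A lower bound must come from the learning dynamics themselves.

Our contributions are the following.

- **One law gives the constant-rate learning time of the full model.** We bound the convergence time from both sides, for all covariances and initial conditions, and find its exact asymptotics. VR's formula is a special case. The asymptotics also hold for finitely many episodes. (Sec. 3)
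- **The exponential slowdown survives every schedule.** Without features, we determine the optimal exponent over all adaptive schedules. In the isotropic case with fixed dimension, it is an explicit fraction of VR's exponent. (Sec. 4)
- **Features make the optimal cost a stretched exponential.** With enough features, $\exp(\Theta(r^{2/3}))$ episodes are necessary and sufficient. (Sec. 5)

## 2 Mathematical formulation

**Task and policy.** We use VR's model. An episode has $M$ steps of length $\Delta t=T/M$. The agent observes $z\sim\mathcal N(0,\Sigma)$ in $\mathbb R^F$ and draws independent velocities
$$u_t\sim\mathcal N\big((b_t+W_tz)/T,\;B_t^{-1}/\Delta t\big)\quad\text{in }\mathbb R^D .$$
Its reward is
$$G=g\Big(\frac{\kappa}{2\pi}\Big)^{D/2}\exp\Big(-\frac\kappa2\Big|\sum_tu_t\Delta t-b^f-W^fz\Big|^2\Big).$$
As in VR's convergence time results, the effort penalty is zero. After episode $n$, each pair $[b_t,W_t]$ moves by $h_nMG$ times the corresponding gradient of the log policy. Here $h_n\ge0$ is the learning rate, and the factor $M$ is VR's normalization. All covariances are positive definite.

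**Endpoint updates do not depend on the number of time steps.** Define the endpoint errors and the total exploration covariance by
$$x=\frac1M\sum_tb_t-b^f,\qquad Y=\frac1M\sum_tW_t-W^f,\qquad \theta=[x,Y],\qquad S=\sum_tB_t^{-1}\Delta t .$$
In statements about finitely many episodes, we take $B_t$ to be the same for all $t$. With $\hat z=(1,z^\top)^\top$, the algorithm is then exactly (Appendix A)
$$\theta_{n+1}=\theta_n+h_nG_n\,\psi_n\hat z_n^\top,\qquad \psi_n=S^{-1/2}\xi_n,\qquad G_n\propto e^{-\frac\kappa2|\theta_n\hat z_n+S^{1/2}\xi_n|^2},\tag{1}$$
where $\xi_n\sim\mathcal N(0,I)$. The number of time steps has dropped out.

**Hitting probability and error.** Let $\tilde B=(\kappa^{-1}I+S)^{-1}$ and
$$V=\tilde B^{-1}+Y\Sigma Y^\top,\qquad q=x^\top V^{-1}x,\qquad E=q+\log\det(\tilde BV),\qquad L=E/2 .$$
The expected reward is $gp$, where $p=p_*e^{-L}$ is VR's hitting probability and $p_*=\sqrt{\det\tilde B/(2\pi)^D}$. When $F=0$, the quantity $E$ is their bias error. Learning is complete when $E\le\epsilon^2$, a condition that confines $\theta$ to a bounded set. A subscript $0$ denotes an initial value, and $r=|x_0|$.

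**Learning times.** We use three measures of learning time.

- $t_*$ is the time at which the mean dynamics $d\theta/d\tau=-\eta gp\nabla L$ reach $E=\epsilon^2$.
- $n_*$ is the first $n$ for which the process (1) has $E(\theta_n)\le\epsilon^2$.
- $N_\delta$ is the least $N$ for which some schedule achieves $\mathbb P(n_*\le N)\ge1-\delta$.

A *schedule* is any rule that chooses $h_n$ before episode $n$. It may use the whole history $\mathcal F_n$, private randomness, and the true target.

We write $\|\theta\|$ for the Frobenius norm. Positive constants $c,C$ may change from line to line and depend only on the quantities that a statement holds fixed.

## 3 The initial hitting probability controls learning at a constant rate

We begin with the mean dynamics, making no assumption about isotropy, features, or time scales.

**Theorem 1.** *Let $\tilde\beta$ and $s$ be the largest eigenvalues of $\tilde B$ and $\Sigma$, with $s=0$ if $F=0$. From every initial condition with $E_0>\epsilon^2$,*
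$$\frac1{2\eta gp_*\tilde\beta}\int_{\epsilon^2}^{E_0}\frac{e^{E/2}\,dE}{E\,(1+s+sE)}\;\le\;t_*\;\le\;\frac{\|\theta_0\|^2\,e^{E_0/2}}{2\eta gp_*(1-e^{-\epsilon^2})}.\tag{2}$$
*In particular, if $s$ and $\|Y_0\|$ grow at most polynomially in $r$, and $D,\tilde B,\eta,g,\epsilon$ are fixed, then*
$$\log t_*=q_0/2+O(\log r).\tag{3}$$

For $F=0$ and $\tilde B=\tilde\beta I$, the left side of (2) is exactly VR's exponential integral formula.

**The implicit curriculum has a variance threshold.** In the setting of (3), learning is polynomial if and only if $q_0=O(\log r)$. Take $\Sigma=sI$ and a fixed $Y_0$ of rank $D$. Then $q_0\asymp r^2/(1+s)$, so **learning is polynomial exactly when $s\gtrsim r^2/\log r$**. If instead $x_0$ has a fixed direction outside the column space of $Y_0$, as is typical when $F<D$, then $q_0\asymp r^2$ for every $s$.

**The prefactor is explicit and holds for finitely many episodes.**

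**Theorem 2.** *Fix the model, $\epsilon$, the matrix $Y_0$, and a unit vector $e$. Let $x_0=re$ with $r\to\infty$. Assume that $F=0$ or $Y_0^\top V_0^{-1}e\ne0$. Then*
$$\eta t_*=\frac{1+o(1)}{gp_0\,\|\nabla L(\theta_0)\|^2}.$$
*For the process (1) with any constant rate $0<h\le r^{-21}$, the same formula holds for $hn_*$, with $o(1)\to0$ in probability.*

For $F=0$ and $\tilde B=\tilde\beta I$, we have $\|\nabla L(\theta_0)\|^2=\tilde\beta^2r^2$, which gives VR's sparse regime formula. Both theorems are proved in Appendix B.

## 4 Exponential slowdown survives every learning rate schedule

Now let $F=0$. Reweighting the law of an episode by its reward gives a *reward-tilted* law. Its Kullback–Leibler divergence from the original law is
$$K(x)=\tfrac12|S^{1/2}\tilde Bx|^2+\tfrac12\big(\log\det H+\operatorname{tr}H^{-1}-D\big),\qquad H=I+\kappa S .\tag{4}$$
Our main result says that $K_0=K(x_0)$ is the optimal exponent.

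**Theorem 3.** *Fix $\kappa,\epsilon,d_0>0$ and $0<\sigma_-\le\sigma_+$. Let $F=0$, let the eigenvalues of $S$ lie in $[\sigma_-^2,\sigma_+^2]$, and let $D$ be any dimension with $Dd_0^2\le r^2$. For each $\delta\in(0,1)$ and all sufficiently large $r$, uniformly in $D$, $S$ and $M$,*
$$(1-C\sqrt\delta)\,K_0\;\le\;\log N_\delta\;\le\;K_0+4r\log^2r ,\tag{5}$$
*where $C$ does not depend on $\delta$. Moreover, for all large $r$, every schedule and every $N\ge1$ satisfy*
$$\mathbb P(n_*\le N)\le C\,\frac{\sqrt{\log N+D}+\log r}{r}.\tag{6}$$

Since $K_0\asymp r^2$, the two sides of (5) match as $r\to\infty$ and then $\delta\to0$. In fixed dimension, (6) shows that $e^{o(r^2)}$ episodes give a vanishing chance of success.

**The optimal exponent differs from the mean dynamics exponent.** Let $S=\sigma^2I$ and $\rho=\kappa\sigma^2/(1+\kappa\sigma^2)$. Then
$$K_0=\rho\,\frac{E_0}2+\frac D2\Big(\log\frac1{1-\rho}-\rho\Big).$$
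In fixed dimension, the best schedule multiplies VR's exponent $E_0/2$ by $\rho<1$. In their high-dimensional scaling $r^2=Dd_0^2$, the exponent per dimension is
$$\tfrac12\big[\rho\tilde\beta d_0^2-\log(1-\rho)-\rho\big]>0 .$$
It does not depend on how the reward is normalized.

**Large learning rates overshoot.** With far fewer than $e^{K_0}$ episodes, the lengths of the updates behave like samples from a power law with index below one. A rate large enough to move the agent appreciably therefore risks one update that throws it much farther away. There the tail is heavier still, and the agent is unlikely to return. Appendix C makes this precise.

The matching schedule divides the rate by the recently observed reward (Appendix D). It uses the numbers $r$ and $K_0$, but not the direction of the target. Thus **a schedule can lower the exponent, but cannot remove it**.

## 5 Features turn the optimal cost into a stretched exponential

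With features, an overshoot enlarges $Y$ as well as $x$. This widens the effective target $V$, so the agent can recover.

**Theorem 4.** *Fix the model with $F\ge1$, and fix $\epsilon$ and $Y_0$. For all large $r$, every schedule and every $N\ge1$ satisfy*
$$\mathbb P(n_*\le N)\le C\,\frac{(\log N+\log^2r)^{3/2}}{r}.\tag{7}$$
*For each fixed $\delta\in(0,1)$,*
$$\log N_\delta=\Theta(r^{2/3})\quad\text{if }F\ge D,\qquad\qquad cr^{2/3}\le\log N_\delta\le Cr^{4/3}\quad\text{if }1\le F<D .$$

**The exponent balances waiting against recovery.** The intuition is as follows. An agent that waits for a one-in-$N$ reward overshoots by a factor of about $\exp(r/\sqrt{\log N})$. Recovery costs a power of this factor. The two costs agree when $\log N\asymp r^{2/3}$. Appendix C proves the lower bound, and Appendix E constructs the schedule.

So **a single feature of fixed variance makes the optimal cost subexponential in $r^2$, but no fixed set of features makes it polynomial**. This holds even when $Y_0=0$, in which case the mean dynamics never change the weights.

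## 6 Discussion

Our results strengthen VR's conclusion that spatial sparsity is the bottleneck for reaching the target. The slowdown belongs to the stochastic algorithm, persists under every schedule, and is independent of the number of time steps. Its optimal size, however, cannot be read from the mean dynamics.

**Relation to importance sampling.** Chatterjee and Diaconis (2018) showed that importance sampling needs about $e^{\mathrm{KL}}$ samples. The upper bound in Theorem 3 uses their truncation argument, together with normalization by the mean reward as in Tajwar et al. (2026). Below that sample size, sums are dominated by their largest terms, as in the random energy model (Derrida, 1981; Ben Arous et al., 2005). Those results concern independent samples from one law. Our lower bounds must also handle an agent that moves, adapts its rate, and never needs an accurate gradient estimate.

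**Limitations.** We study endpoint learning with no effort penalty and no baseline. Rules that normalize an update by its own reward are not schedules in our sense. The power $21$ in Theorem 2 is not optimized. The schedule in Theorem 4 knows the target, and its purpose is to show that the lower bound is tight. For $1\le F<D$, the optimal power of $r$ remains open.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. arXiv:1908.00261.
- G. Ben Arous, L. Bogachev, S. Molchanov (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132.
- S. Chatterjee, P. Diaconis (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- B. Derrida (1981). Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B* 24.
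- H. Han, H. Yang (2026). Non-uniform noise-to-signal ratio in the REINFORCE policy-gradient estimator. arXiv:2602.01460.
- S. Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- G. Li, Y. Wei, Y. Chi, Y. Chen (2021). Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.
- J. Mei et al. (2021a). Leveraging non-uniformity in first-order non-convex optimization. arXiv:2105.06072.
- J. Mei et al. (2021b). Understanding the effect of stochasticity in policy optimization. arXiv:2110.15572.
- A. Mousavi-Hosseini, M. Erdogdu (2026). Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957.
- R. Neal (2003). Slice sampling. *Ann. Statist.* 31.
- N. Razin et al. (2024). Vanishing gradients in reinforcement finetuning of language models. *ICLR*.
- F. Tajwar et al. (2026). Maximum likelihood reinforcement learning. arXiv:2602.02710.
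- J. Vastola, K. Rajan (2026). Spatial but not temporal reward sparsity drives slow policy learning. arXiv:2611.37882.
- R. Williams (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8.

## Appendix A. Derivation of endpoint dynamics

### A.1 The update

Let $\bar u_t$ be the mean action and $\zeta=\sum_t(u_t-\bar u_t)\Delta t\sim\mathcal N(0,S)$. The gradient of the log policy in $[b_t,W_t]$ is $M^{-1}B_t(u_t-\bar u_t)\hat z^\top$. Averaging the updates over $t$ shows that $\theta$ changes by $hG\psi\hat z^\top$, where
$$\psi=M^{-1}\sum_tB_t(u_t-\bar u_t).$$
If all $B_t$ are equal, then $B_t=TS^{-1}$ and $\psi=S^{-1}\zeta$. This gives (1).

For general $B_t$, we have $\operatorname{Cov}(\psi,\zeta)=I$, so $\mathbb E[\psi\mid\zeta]=S^{-1}\zeta$. Gaussian convolution and integration by parts then recover VR's formulas
$$\mathbb EG=gp,\qquad \mathbb E[G\psi\hat z^\top]=g\nabla p=-gp\nabla L .$$

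### A.2 Tilted laws

Let $\omega=(\xi,\Sigma^{-1/2}z)$, which has the standard Gaussian law $P$. The agent misses the target by
$$y(\omega)=x+A\omega,\qquad A=[S^{1/2},\,Y\Sigma^{1/2}].$$
For $0<a\le1$, let $Q_a$ have density $\ell_a=G^a/\mathbb EG^a$ with respect to $P$. It is Gaussian with covariance $(I+a\kappa A^\top A)^{-1}\preceq I$. Its mean $m_a$ minimizes $|\omega|^2+a\kappa|y(\omega)|^2$, so $|m_a|^2\le\kappa|x|^2$. We will also use
$$\log\ell_a\le\tfrac12|\omega|^2+\tfrac12\log\det(I+a\kappa A^\top A),\qquad q=\min_\omega\big(|\omega|^2+\kappa|y(\omega)|^2\big).\tag{8}$$
The second identity holds because $V=\kappa^{-1}I+AA^\top$. We omit the subscript when $a=1$.

If $F=0$, then $Q=\mathcal N(m,H^{-1})$ with $m=m(x)=-S^{1/2}\tilde Bx$. This gives (4), as well as
$$\log\ell-K=m\cdot(\xi-m)-\tfrac\kappa2(\xi-m)^\top S(\xi-m)+\tfrac\kappa2\operatorname{tr}(H^{-1}S).\tag{9}$$

## Appendix B. Convergence time at a constant rate

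### B.1 Proof of Theorem 1

**Upper bound.** Let $v_i\ge1$ be the eigenvalues of $\tilde B^{1/2}V\tilde B^{1/2}$, and let $\tilde x_i$ be the coordinates of $\tilde B^{1/2}x$ in its eigenbasis. Put $q_i=\tilde x_i^2/v_i$, so that $E=\sum_i(q_i+\log v_i)$.

Scaling $\theta$ by $\lambda$ replaces $\tilde x_i$ by $\lambda\tilde x_i$ and $v_i$ by $1+\lambda^2(v_i-1)$. Differentiating at $\lambda=1$ gives
$$\langle\theta,\nabla L\rangle=\sum_i\Big(1-\frac{1-q_i}{v_i}\Big)\ge\sum_i\big(1-e^{-q_i-\log v_i}\big)\ge1-e^{-E}.\tag{10}$$
The mean dynamics increase $p$. Hence $\frac d{d\tau}\|\theta\|^2\le-2\eta gp_0(1-e^{-\epsilon^2})$ until $t_*$, which proves the upper bound.

**Lower bound.** Put $w=V^{-1/2}x$ and $Z=V^{-1/2}Y\Sigma^{1/2}$. Then
$$\nabla_xL=V^{-1/2}w,\qquad \nabla_YL=V^{-1/2}(I-ww^\top)Z\Sigma^{1/2}.\tag{11}$$
We have $|w|^2=q\le E$, $ZZ^\top\preceq I$, and $\|Z\|^2=\sum_i(1-1/v_i)\le E$. Therefore
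$$\|(I-ww^\top)Z\|^2=\|Z\|^2+(q-2)|Z^\top w|^2\le E+E^2 .$$
Since $V^{-1}\preceq\tilde B$, we get $\|\nabla L\|^2\le\tilde\beta E(1+s+sE)$. Integrating $dE/d\tau=-2\eta gp_*e^{-E/2}\|\nabla L\|^2$ proves the lower bound.

For (3), note that $E_0=q_0+O(\log r)=O(r^2)$. Also $E_0\to\infty$, because $\sum_i\tilde x_i^2\le Ee^E$. Now use (2), restricting the integral to $[E_0-1,E_0]$. ∎

### B.2 Small rates follow the gradient

**Lemma 1.** *Fix the model and $\epsilon$. Let $R\ge\max(\|\theta_0\|,C)$, use a constant rate $0<h\le R^{-20}$, and put $\gamma_n=hgp(\theta_n)$. With probability at least $1-C/R$, the time $n_*$ is finite and, for all $n\le n_*$,*
$$\theta_n=\theta_0-\sum_{j<n}\gamma_j\nabla L(\theta_j)+O(R^{-2}),\qquad L(\theta_n)=L_0-\sum_{j<n}\gamma_j\|\nabla L(\theta_j)\|^2+O(R^{-2}),\tag{12}$$
$$hg\,(n_*-n)\le2R^3/p(\theta_n).\tag{13}$$

*Proof.* Let $\bar n$ be the first time that $E\le\epsilon^2$ or $\|\theta\|>2R$, and let $\Delta_n=\theta_{n+1}-\theta_n$. The reward is bounded. Before $\bar n$, the law $Q$ has mean $O(R)$ and covariance at most $I$. So, for $j\in\{2,6\}$,
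$$\mathbb E[\|\Delta_n\|^j\mid\mathcal F_n]\le Ch^jgp\;\mathbb E_Q(|\psi||\hat z|)^j\le C\gamma_nh^{j-1}R^{2j}.$$
By (10), the conditional drift of $\|\theta_n\|^2$ is at most $-c\gamma_n$. Hence $\mathbb E\sum_{n<\bar n}\gamma_n\le CR^2$. Since $\gamma_n$ is bounded below before $\bar n$, the time $\bar n$ is almost surely finite.

Let $f$ be $L$, $\|\theta\|^2$, or an entry of $\theta$. Because $V^{-1}$ is bounded, the first two derivatives of $f$ are $O((1+\|\theta\|)^4)$. By Taylor's theorem, the increment of $f$ is the sum of three terms:

- the drift $-\gamma_n\langle\nabla f,\nabla L\rangle$;
- a martingale difference with conditional variance at most $C\gamma_nhR^{12}$;
- a remainder with conditional absolute mean at most $C\gamma_nhR^{12}$.

By Doob's inequality, the largest accumulated error up to $\bar n$ has mean at most $C\sqrt{hR^{14}}\le CR^{-3}$. So, with probability at least $1-C/R$, all these errors are at most $R^{-2}$ and $\sum_{n<\bar n}\gamma_n\le R^3$.

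On this event, $\|\theta_{\bar n}\|^2\le R^2+1$. Thus $\bar n=n_*$ and (12) holds. By (12), $p(\theta_j)\ge p(\theta_n)/2$ for $n\le j\le n_*$, which gives (13). ∎

### B.3 Proof of Theorem 2

Apply Lemma 1 with $R=2r$. Let $\Gamma=\|\nabla L(\theta_0)\|$. By (11), $\Gamma\asymp r$ if $F=0$, and $\Gamma\asymp r^2$ otherwise. On the ball of radius $r^{-1/2}$ around $\theta_0$, the Hessian of $L$ is $O(1)$ or $O(r^2)$, respectively. In both cases, $\|\nabla L\|=\Gamma(1+O(r^{-1/2}))$ on this ball.

Let $s_n=\Gamma^2\sum_{j<n}\gamma_j$, whose increments are $O(r^{-17})$. Let $n_1$ be the first $n$ with $s_n\ge8\log r$. By (12) and induction, $\|\theta_n-\theta_0\|=O(\log r/r)$ for $n\le\min(n_1,n_*)$. The ball contains no point with $E\le\epsilon^2$, so $n_1<n_*$. Also $L(\theta_n)=L_0-s_n+o(1)$, uniformly for $n\le n_1$. Therefore
$$hgn_1=\sum_{n<n_1}\frac{\gamma_n}{p(\theta_n)}=\frac{1+o(1)}{p_0\Gamma^2}\sum_{n<n_1}(s_{n+1}-s_n)e^{-s_n}=\frac{1+o(1)}{p_0\Gamma^2}.$$
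By (13), $hg(n_*-n_1)=O(r^{-5}/p_0)$. This is negligible because $\Gamma^2=O(r^4)$.

The mean dynamics satisfy (12) exactly, with sums replaced by integrals against $\eta gp\,d\tau$. By (10), they also satisfy the analogue of (13). The same calculation therefore applies to them. ∎

## Appendix C. Lower bounds for all schedules

In C.1–C.3, we take $F=0$, and constants depend only on $\kappa,\sigma_\pm,d_0,\epsilon$.

### C.1 Updates have power law tails at every learning rate

**Lemma 2.** *Suppose $|x|\ge\max(C,d_0\sqrt D/2)$ and $1\le\chi\le K(x)$. Put $k=\sqrt{\chi+D}$ and $X=|\psi|G$. There is a constant $C_0$ such that, if*
$$\frac{C_0|x|\,(k+\log|x|)}{K(x)-\chi+C_0|x|k}\le a\le1,\tag{14}$$
*then, for every $h\ge0$ and $\Lambda\ge1$,*
$$\mathbb P(hX\ge\Lambda)\ge(1-a)\Lambda^{-a}\,\mathbb E\min(hX,1)-e^{-\chi}.\tag{15}$$

*Proof.* We may assume $h>0$. Put $J=hX$, $J_-=J\,1_{\{J<1\}}$, and $\varphi(h)=\mathbb E\min(J,1)$. Since $X^2$ is a nonconstant analytic function of $\xi$, the variable $X$ has no atoms. Thus $h\varphi'=\mathbb EJ_-$ and $\mathbb P(J\ge1)=\varphi-h\varphi'$. The hypotheses also give $k\le C|x|$.

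**An exact identity.** Define the vector field
$$v(\xi)=H^{-1}\big(m-\tfrac\kappa2S(\xi-m)\big).$$
It satisfies $|v|\le C(|x|+|\xi|)$ and $|\operatorname{div}v|\le D$. Since $\nabla\log G-\xi=-H(\xi-m)$, equation (9) gives
$$\operatorname{div}v+v\cdot(\nabla\log G-\xi)=K-\log\ell .$$
Apply Gaussian integration by parts, $\mathbb E[v\cdot\nabla f]=\mathbb E[f\,(v\cdot\xi-\operatorname{div}v)]$, to the bounded Lipschitz function $f=\min(J,1)$. Its gradient is $J_-(\nabla\log G+\nabla\log|\psi|)$. We obtain
$$\mathbb E[J_-(K-\log\ell)]=\mathbb E\big[1_{\{J\ge1\}}(v\cdot\xi-\operatorname{div}v)\big]-\mathbb E\big[J_-\,v\cdot\nabla\log|\psi|\big].\tag{16}$$

**The left side.** We have $\mathbb E(\log\ell-\chi)_+\le e^{-\chi}\mathbb E\ell=e^{-\chi}$. So the left side is at least $(K-\chi)h\varphi'-e^{-\chi}$.

**The first term on the right.** The factor $v\cdot\xi-\operatorname{div}v$ is at most $C|x|k$ when $|\xi|\le3k$, and at most $C|x||\xi|^2$ otherwise. Using $\mathbb Ee^{|\xi|^2/4}=2^{D/2}$, we get
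$$\mathbb E[|\xi|^2;\,|\xi|>3k]\le8e^{-9k^2/8}2^{D/2}\le8e^{-\chi}.$$
The term is therefore at most $C|x|\big(k(\varphi-h\varphi')+e^{-\chi}\big)$.

**The last term.** Since $|\nabla\log|\psi||\le C/|\xi|$, its absolute value is at most $C\varphi+C|x|\,\mathbb E[J_-/|\xi|]$. We claim that
$$\mathbb E[J_-/|\xi|]\le C\varphi\log|x|.$$
The region outside the unit ball $\mathbb B$ contributes at most $\varphi$.

Let $\bar G=\sup_{\mathbb B}hG$, and translate $\mathbb B$ by $-2\sigma_+S^{-1/2}x/|x|$. On the translated ball, $|\xi|\ge1$ and $|x+S^{1/2}\xi|\le|x|-\sigma_+$, so $hG\ge\bar G$. The translation has bounded length, so the translated ball has probability at least $cP(\mathbb B)$. Hence
$$\varphi\ge c\min(\bar G,1)\,P(\mathbb B).$$
If $\bar G\le1$, the claim follows because $J_-/|\xi|\le C\bar G$ on $\mathbb B$.

If $\bar G>1$, it suffices to show that $\mathbb E[J_-/|\xi|\mid\mathbb B]\le C\log|x|$. We use $P(|\xi|\le t\mid\mathbb B)\le2t$.

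- On $|\xi|\ge1/|x|$, bound the integrand by $1/|\xi|$. This contributes at most $1+2\log|x|$.
- On $|\xi|<1/|x|$, we have $G(\xi)\asymp G(0)$. The integrand is at most $ChG(0)$ and vanishes unless $|\xi|\le C/(hG(0))$. This contributes at most $C$.

This proves the claim.

**Conclusion.** Substituting these bounds into (16) gives
$$(K-\chi)h\varphi'\le C_0|x|\big(k(\varphi-h\varphi')+\varphi\log|x|+e^{-\chi}\big).$$
By (14), $h\varphi'\le a(\varphi+e^{-\chi})$ for all $h>0$. So $h^{-a}(\varphi(h)+e^{-\chi})$ is nonincreasing, and
$$\mathbb P(hX\ge\Lambda)\ge(1-a)\big(\varphi(h/\Lambda)+e^{-\chi}\big)-e^{-\chi}\ge(1-a)\Lambda^{-a}\varphi(h)-e^{-\chi}.\qquad∎$$

Since $K(x)\ge c|x|^2$, there is a constant $C_1$ such that (15) holds for all $|x|\ge R\ge C_1k$ with
$$a=C(k+\log R)/R\le1.\tag{17}$$

### C.2 Stages and overshoots

Fix a schedule and a budget $N$, and put $\chi=\log(Nr)$. Let $J_n=\|\theta_{n+1}-\theta_n\|$.

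A *stage* begins at a stopping time and has parameters $d>0$ and $\Lambda\ge1$ known at that time. It ends when its accumulated path length $\sum J_n$ reaches $d$, or when the budget runs out. If the path length reaches $d$, the stage is *complete*. A complete stage *overshoots* if its last step has $J_n\ge\Lambda d$. Every episode of a stage is played within distance $d$ of its starting point.

Suppose that every episode of the stage satisfies
$$\mathbb P(J_n\ge\Lambda d\mid\mathcal F_n)\ge\mu\,\mathbb E[\min(J_n/d,1)\mid\mathcal F_n]-\nu ,\tag{18}$$
where $\mu\in[0,1]$ and $\nu\ge0$ are known at its start. Whether episode $n$ belongs to the stage is determined by $\mathcal F_n$, so we may sum (18) over the stage. At most one step has $J_n\ge\Lambda d$, and a complete stage has $\sum\min(J_n/d,1)\ge1$. Conditionally on the history at the start, we obtain
$$\mathbb P(\text{overshoot})\ge\mu\,\mathbb P(\text{complete})-\nu\,\mathbb E[\text{duration}],\tag{19}$$
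$$\mathbb P(\text{complete without overshoot})\le1-\mu+\nu\,\mathbb E[\text{duration}].\tag{20}$$
Lemma 2 supplies (18) with $\mu=(1-a)\Lambda^{-a}$ and $\nu=e^{-\chi}$. For this choice, $1-\mu\le a(1+\log\Lambda)$.

### C.3 Lower bounds in Theorem 3

**A distant agent rarely returns.** Suppose that $|x|=R\ge\max(r,2C_1k)$ at some stopping time. Run successive stages for as long as they overshoot. A stage starting at norm $R_j$ uses $d=R_j/2$ and $\Lambda=7$. Its episodes are played at norm at least $R_j/2$, and an overshoot lands at norm
$$R_{j+1}\ge\tfrac72R_j-\tfrac32R_j=2R_j .$$
Success therefore requires some stage to be complete without overshooting. The durations sum to at most $N$. By (17) and (20), the conditional probability of later success within the budget is at most
$$\sum_{j\ge0}C\,\frac{k+\log(2^jR)}{2^jR}+Ne^{-\chi}\le C\,\frac{k+\log R}R+\frac1r .\tag{21}$$
Taking $R=r$ proves (6), which is trivial if $r<2C_1k$.

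**Below the threshold, the first stage can overshoot.** Fix $\vartheta\in(0,1)$ and suppose that $\log N\le(1-\vartheta)K_0$. Then $k\le Cr$. Start a stage at time $0$ with $d=c_1\vartheta r$, where $c_1\le1/2$ is a small constant.

The function $K$ is $Cr$-Lipschitz on $|x|\le2r$, and $K_0\ge cr^2$. So, for large $r$, we have $K(x)-\chi\ge\vartheta K_0/2$ throughout the stage. Hence (14) holds with $a=1-c\vartheta$.

Choose $\Lambda=C_2/\vartheta$, so that $\mu\ge c\vartheta^2/C_2$. An overshoot lands at norm at least $(c_1C_2-2)r$. If $C_2$ is a large constant, (21) is at most $1/2$ there. Now (19) gives
$$\mathbb P(n_*\le N)\le\mathbb P(\text{complete})-\tfrac12\mathbb P(\text{overshoot})\le1-c\vartheta^2+1/r .$$
Taking $\vartheta=C\sqrt\delta$ proves the lower bound in (5). If $C\sqrt\delta\ge1$, that bound is trivial. ∎

### C.4 Lower bound in Theorem 4

We may assume $\log N\le r^{2/3}$, since otherwise (7) is trivial. Then $k\le C\sqrt\chi=O(r^{1/3})$.

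Conditionally on $\mathcal F_n$ and $z_n$, the step length is that of a featureless problem with error $\theta_n\hat z_n$ and rate $h_n|\hat z_n|$. Apply Lemma 2 with $d_0=1$ and average over $z_n$. For any $R\ge C_1k$, this gives (18) with $a$ as in (17), provided that
$$\nu\ge e^{-\chi}+\mathbb P(|\theta_n\hat z_n|<R\mid\mathcal F_n).$$

**First stage.** Take $d=1$, $\Lambda=2(Nr)^2$, and $R=r/2$. The weights are bounded during this stage, so $\mathbb P(|\theta_n\hat z_n|<r/2\mid\mathcal F_n)\le Ce^{-cr^2}$. By (20), the stage is complete without overshoot with probability at most $C(k+\log r)\chi/r$. An overshoot lands at norm $R_1\ge(Nr)^2$.

**Later stages.** For every $\theta\ne0$ and $t>0$,
$$\mathbb P(|\theta\hat z|\le t)\le Ct/\|\theta\|.\tag{22}$$
Indeed, some coordinate of $\theta\hat z$ is $\mathcal N(b,\sigma^2)$ with $b^2+\sigma^2\ge c\|\theta\|^2$. If $\sigma\ge|b|$, its density is at most $C/\|\theta\|$ everywhere. If $\sigma<|b|$, we may assume $t<|b|/2$, and its density on $[-t,t]$ is then at most $C/|b|$.

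Run the doubling stages of C.3, with $R_j$ now the value of $\|\theta\|$ at the start of stage $j$. Use $R=\sqrt{R_j}$ in (17). By (20) and (22), the probability that one of these stages is complete without overshoot is at most
$$Ne^{-\chi}+\sum_{j\ge0}C\,\frac{k+\chi+j+N}{2^{j/2}Nr}\le\frac{C\chi}r .$$
Thus $\mathbb P(n_*\le N)\le C(\sqrt\chi+\log r)\chi/r$. This implies (7), and hence $\log N_\delta\ge cr^{2/3}$. ∎

## Appendix D. An optimal schedule without features

We prove the upper bound in (5). Put
$$\gamma=r^{-4},\qquad n_0=\lceil\exp(K_0+3r\log^2r)\rceil .$$
Play $\lceil r^5\rceil+1$ blocks of $n_0$ episodes each. The total is at most $\exp(K_0+4r\log^2r)$. Use rate $0$ in the first block. In each later block, use $\gamma$ divided by the total reward of the preceding block.

**One block.** Suppose that a block starts at $x$ with $|m(x)|\le|m(x_0)|$, so that $|x|\le Cr$. Suppose also that its rate satisfies $\gamma':=n_0hgp(x)\le2\gamma$. Stop the analysis if $|x_n-x|$ exceeds $r^{-5/2}$. Before then, $p(x_n)/p(x)=1+O(r^{-3/2})$ and $K(x_n)\le K_0+1$. The vectors
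$$U_n=\frac{G_n}{gp(x)}\,(1,\psi_n)=\frac{p(x_n)}{p(x)}\,\ell(\xi_n)\,(1,\psi_n)$$
therefore have conditional mean $(1,-\tilde Bx)+O(r^{-1/2})$. Here $\ell$ and $Q$ are evaluated at $x_n$.

By (9), $\log\ell$ has variance at most $|m(x_n)|^2+D/2\le Cr^2$ under $Q$. A polynomial $f$ of degree at most two in Gaussian variables satisfies $\mathbb P(|f|>t\|f\|_2)\le e^{-ct}$ for $t\ge2$, with $c$ universal (Janson, 1997, Theorem 6.7). Hence
$$Q(\log\ell>K_0+2r\log^2r)\le e^{-c\log^2r}.$$
Split $U_n$ according to this event, and use $\mathbb E_Q|\psi|^2\le Cr^2$.

- The part on the event has conditional absolute mean at most $Cre^{-c\log^2r}$, by Cauchy–Schwarz.
- The other part has conditional second moment at most $Cr^2e^{K_0+2r\log^2r}$.

By the inequalities of Markov and Doob, with probability at least $1-r^{-6}$, every stopped partial sum of $U_n-\mathbb E[U_n\mid\mathcal F_n]$ has norm at most $n_0/r$.

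On this event, the displacement is $O(\gamma r)=O(r^{-3})$ up to and including the stopping time. So the stop never occurs. The block ends at
$$x'=(I-\gamma'\tilde B)x+O(\gamma'r^{-1/2}),$$
and its total reward is $(1+O(r^{-1/2}))\,n_0gp(x')$. The next block therefore has $\gamma'\in[\gamma/2,2\gamma]$.

**All blocks.** Since $S$ and $\tilde B$ commute,
$$|m(x')|\le(1-c\gamma')|m(x)|+C\gamma'r^{-1/2}.$$
Because $|m(x_0)|\ge cr$, this preserves the hypothesis $|m(x)|\le|m(x_0)|$. With probability $1-O(1/r)$, every block behaves as above. At the end, $|m|\le Cre^{-cr}+Cr^{-1/2}$, so $E\le C/r\le\epsilon^2$. ∎

## Appendix E. A schedule that exploits features

We prove the upper bounds in Theorem 4. The schedule makes a few very large updates, which we call *kicks*, and then uses Lemma 1. Constants may now depend on $\delta$. The total failure probability will be at most $(10D+2)\delta$, which suffices after rescaling $\delta$.

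### E.1 A kick with a prescribed law

The following construction uses the auxiliary variable of slice sampling (Neal, 2003).

**Lemma 3.** *Consider a state $\theta$ and $a\in(0,1]$. Suppose that*
$$\Lambda\ge\max(\|\theta\|,C),\qquad Q_a(\ell_a>\Lambda)\le\delta,\qquad e^{\delta/a}\ge\Lambda^4.$$
*Then there are a schedule and a random vector $\omega\sim Q_a$ with the following property. With probability at least $1-6\delta$, after at most $\Lambda/\delta$ episodes the state is within distance $1$ of $\theta+\lambda\psi\hat z^\top$. Here $\psi$ and $z$ are determined by $\omega$, and $\frac12e^{\delta/a}\le\lambda\le2\delta^{-1/a}$.*

*Proof.* Let $G^\circ$ be the reward as a function of $\omega$ at the frozen state $\theta$. Draw $Z>0$ with density $t\mapsto P(\ell_a>t)$. Use the rate
$$h=e^{-\delta/a}\big(Z\,\mathbb E(G^\circ)^a\big)^{-1/a}$$
up to and including the first episode with $\ell_a(\omega_n)>Z$. Let $\omega$ be the noise in that episode.

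The joint law of $(Z,\omega)$ is $1_{\{0<t<\ell_a(\omega)\}}\,dt\,P(d\omega)$. So $\omega\sim Q_a$, and $U=Z/\ell_a(\omega)$ is uniform on $(0,1)$. With probability at least $1-3\delta$, we have $\delta\le U\le e^{-2\delta}$. In that case,
$$hG^\circ(\omega)=e^{-\delta/a}U^{-1/a}\in[e^{\delta/a},\,\delta^{-1/a}].$$

Given $Z=t$, the waiting time has mean $1/P(\ell_a>t)$. Its expectation on the event $\{Z\le\Lambda\}$ is therefore at most $\Lambda$. Also $\mathbb P(Z>\Lambda)\le\delta$. So the wait is at most $\Lambda/\delta$ with probability at least $1-2\delta$.

With probability at least $1-\delta$, the first $\Lambda/\delta$ noise vectors all have norm at most $\log\Lambda$. Then, as long as the state is within $\Lambda^{-2}$ of $\theta$,
$$|\log G-\log G^\circ|\le C\Lambda^{-1}\log^2\Lambda\le\log2 .$$
Every episode before the last has $hG^\circ\le e^{-\delta/a}\le\Lambda^{-4}$. By induction, their total displacement is at most $C\Lambda^{-3}\log^2\Lambda\le\Lambda^{-2}$. The last episode supplies the kick, with $\lambda=hG$. ∎

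### E.2 Successive kicks widen the target in new directions

We show by induction on $j\le\min(D,F)$ that, with probability at least $1-10j\delta$, a schedule reaches within $e^{Cr^{2/3}}$ episodes a state
$$\theta=\theta^\circ+\sum_{i\le j}\lambda_i\psi_i\hat z_i^\top,\qquad \theta^\circ=[x^\circ,Y^\circ],$$
with the following properties.

1. $\|\theta^\circ-\theta_0\|\le j$ and $cr^{2/3}\le\log\lambda_i\le Cr^{2/3}$.
2. $|\psi_i|,|z_i|\le Cr^{1/3}$. Each $\psi_i$ is at distance at least $c$ from the span of its predecessors, and the same holds for each $z_i$.
3. Some $z^*$ with $|z^*|\le C$ satisfies $1+z_i\cdot z^*=0$ for all $i\le j$.

The case $j=0$ is trivial. Assume the statement for $j$.

**A bounded noise vector cancels the kicks.** Let $\Pi$ be the projection onto the orthogonal complement of $\psi_1,\dots,\psi_j$. Consider the matrix with columns $\psi_i$ and the matrix with columns $z_i$. By property 2, the singular values of each are at most $Cr^{1/3}$ and have product at least $c$. So all of them are at least $r^{-D}$.

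Write $(I-\Pi)(x^\circ+Y^\circ z^*)=\sum_i\alpha_i\psi_i$, where $|\alpha|\le Cr^{D+1}$. The equations $\lambda_i\,z_i\cdot z'=-\alpha_i$ have a solution with $|z'|=o(1)$. At $z=z^*+z'$,
$$(I-\Pi)\theta\hat z=(I-\Pi)Y^\circ z'=o(1).$$
Choosing $\xi$ to cancel this remainder gives a vector $\omega^*$ with
$$|\omega^*|\le C,\qquad y(\omega^*)=\Pi y(\omega^*),\qquad |y(\omega^*)|\le|\Pi x_0|+C\le Cr .\tag{23}$$

**The next kick is affordable.** Suppose $j<\min(D,F)$. Let $a=\varsigma r^{-2/3}$, where the constant $\varsigma\le1$ will be chosen shortly. The map $\Pi y$ is $C$-Lipschitz, so
$$|y(m_a)|^2\ge|\Pi y(m_a)|^2\ge|y(\omega^*)|^2-Cr|m_a-\omega^*| .$$
Compare the values of $|\omega|^2+a\kappa|y(\omega)|^2$ at its minimizer $m_a$ and at $\omega^*$. This gives $|m_a|^2\le C+Car(|m_a|+C)$, and hence $|m_a|\le Cr^{1/3}$.

With $Q_a$-probability $1-o(1)$, we therefore have $|\omega|\le Cr^{1/3}$. By (8), we then also have $\log\ell_a\le C'r^{2/3}$, where $C'$ does not depend on $\varsigma$. Enlarge $C'$ so that $\Lambda=e^{C'r^{2/3}}\ge\|\theta\|$, and set $\varsigma=\min(1,\delta/(4C'))$. Lemma 3 now produces a kick $\lambda\psi\hat z^\top$ that preserves property 1.

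**The kick points in new directions.** Under $Q_a$, the conditional covariance of $\xi$ given $z$ is $(I+a\kappa S)^{-1}\succeq cI$. So, with probability at least $1-\delta$, the vector $\psi$ is at distance at least $c$ from the span of $\psi_1,\dots,\psi_j$.

Fix a unit vector $t$ orthogonal to $z_1,\dots,z_j$. Then $Yt=Y^\circ t$ is bounded. Given $\xi$ and the other components of $z$, the variable $t\cdot z$ is Gaussian with precision
$$t^\top\Sigma^{-1}t+a\kappa|Y^\circ t|^2\le C .$$
So $|t\cdot z|\ge c$ with probability at least $1-\delta$. This preserves property 2.

**The vector $z^*$ stays bounded.** The comparison with $\omega^*$ and the covariance of $Q_a$ give
$$\mathbb E_{Q_a}|y|^2\le|y(m_a)|^2+D/(a\kappa)\le Cr^2 .$$
So $|y(\omega)|\le r^2$ with probability $1-o(1)$. Together with $|\omega|\le Cr^{1/3}$, this implies $|\sum_{i\le j}\lambda_i\psi_i(1+z_i\cdot z)|\le2r^2$. Therefore
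$$|z_i\cdot(z-z^*)|=|1+z_i\cdot z|\le2r^{D+2}/\lambda_i .$$
We may take $z^*$ in the span of $z_1,\dots,z_j$. The projection of $z-z^*$ onto this span is $o(1)$, so $z\cdot z^*=|z^*|^2+o(1)$ is bounded. The vector
$$z^*-\frac{1+z\cdot z^*}{t\cdot z}\,t$$
then satisfies property 3 for $j+1$. This completes the induction.

### E.3 Finishing

By (8) and (23), the state after $j$ kicks has $q\le C(1+|\Pi x_0|^2)$.

If $F\ge D$, make $D$ kicks. Then $\Pi=0$, so $q\le C$.

If $1\le F<D$, make one kick. The first-order condition for $m_a$ at $\theta_0$ gives
$$\mathbb E_{Q_a}\psi=-a\kappa\,y(m_a)=-a\kappa x_0+o(1).$$
So $|\psi_1+a\kappa x_0|\le C$ with probability at least $1-\delta$. Since $\Pi\psi_1=0$, this gives $|\Pi x_0|\le Cr^{2/3}$, and hence $q\le Cr^{4/3}$.

In either case, $\|\theta\|\le R:=e^{Cr^{2/3}}$ and $1/p(\theta)\le CR^De^{q/2}$. Switch to the constant rate $h=R^{-20}$. By Lemma 1, with probability $1-o(1)$, learning finishes within a further $CR^{D+23}e^{q/2}$ episodes. The total is $e^{O(r^{2/3})}$ when $F\ge D$, and $e^{O(r^{4/3})}$ otherwise. ∎
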